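# ON THE LOSS FUNCTIONS THAT ADMIT ADAPTIVE CONFIDENCE SETS IN SPARSE HIGH DIMENSIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether an honest confidence set can adapt to unknown sparsity depends on the loss in which its size is measured. We determine the optimal diameter, within a factor $\log p$, for every norm that is monotone in the absolute values of the coordinates. No permutation symmetry or additive structure is assumed. This gives a necessary and sufficient geometric condition for adaptation up to logarithmic factors. For every such norm, an intersection of re-weighted confidence ellipsoids is nearly optimal at all sparsity levels simultaneously.

## 1 Introduction

Suppose that $Y\in\mathbb R^n$ and an $n\times p$ matrix $X$ are observed in the linear model

$$Y=X\theta+\varepsilon, \tag{1}$$

where the entries of $X$ and $\varepsilon$ are independent standard normal variables. The parameter is known to lie in $B_0(K)$, the set of vectors with at most $K$ non-zero coordinates, but its actual sparsity $k$ may be far below $K$. Thresholding estimators benefit from a small $k$ without being told its value. One would like a confidence set to do the same. It should be *honest*, covering every parameter in the model with prescribed probability. It should also be *adaptive*, with a diameter comparable to the estimation rate over $B_0(k)$ whenever $\theta\in B_0(k)$.

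Whether this is possible depends on the loss. Nickl and van de Geer [2] showed that it is not in $\ell_2$, whereas inference on individual coordinates meets no such obstacle [3]. Xie [1], building on work on Wasserstein distances [4], interpolated between these cases with the losses

$$\Big(\sum_{j=1}^p j^{-2\alpha}x_j^2\Big)^{1/2}. \tag{2}$$

For $p\simeq n$, an ellipsoid calibrated by a $U$-statistic, in the manner of [5], adapts when $\alpha\ge1/4$, and no honest set adapts when $\alpha<1/4$. This leaves open which property of a loss is responsible, and whether other mechanisms for adaptation exist.

We answer both questions, up to logarithmic factors, for all *monotone* losses. These are the seminorms that do not decrease when the error in a coordinate grows in absolute value. They include weighted, sorted and mixed norms, and maxima over arbitrary overlapping groups of coordinates. Theorem 2.2 shows that the optimal diameter on $B_0(k)$ is

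$$\frac{\omega+\psi(k)}{\sqrt n},$$

up to a factor $\sqrt{\log p}$ in either direction. When $p\lesssim n$, the number $\omega^2$ is essentially the least Gaussian width of a family $W$ of non-negative weights such that

$$\|x\|^2\le\sup_{w\in W}\sum_j w_jx_j^2\qquad\text{for all }x\in B_0(K). \tag{3}$$

The number $\psi(k)$ is the largest loss of a $K$-sparse vector with entries in $[-1,1]$ and squared Euclidean norm at most $k$.

There are therefore exactly two obstacles to adaptation. The first is that the loss may not be dominated by a narrow family of re-weighted quadratic losses. For (2) this is the polynomial growth of $\sum_j j^{-4\alpha}$, so the mechanism found in [1] is, in this extended form, the only one. The second is that the Euclidean mass of $k$ coordinates may cost much more when spread over many coordinates. Quadratic losses never show this effect. It can make the optimal diameter polynomially larger than both the detection rate and the estimation rate. For particular losses we obtain further phase transitions, such as a threshold at $\alpha=3/8$ for pairwise interactions (Corollary 2.4).

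The closest earlier results concern specific losses or a simple null hypothesis. Detection rates are known in $\ell_2$ for model (1) [6], and in weighted $\ell_r$ norms for the sequence model [7]. Carpentier and Verzelen [8, 9] treat the composite null $B_0(k)$ in $\ell_2$. For a simple null and an arbitrary set of Gaussian mean shifts, Zheng and Wang [11], answering a question in [10], proved that the second moment bound is sharp up to constants once it is optimised over all priors. That result is more precise than ours for detection. It does not address a composite null, which is what governs the diameter on $B_0(k)$, and its tests are general mixture likelihood ratios.

Two difficulties arise for a general loss. First, there is no natural guess for a least favourable prior. We obtain one by duality, and control its second moment by showing that a sub-Gaussian law on $[0,1]^p$ has small overlaps. Second, ellipsoids that work at $\theta=0$ can be inflated by $k$ unresolved coordinates. We repair this by also using every truncation of every weight vector, which changes the Gaussian width only by a constant factor.

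We do not determine the exact logarithmic factors, and we make no claim about computation. Linear functionals, for which see [12], are generally not monotone losses and are not covered.

## 2 Main Results

### 2.1 Conditions and notations

Put $L=\log(ep)$. Our conditions are as follows.

A. *Design and noise.* The $X_{ij}$ and $\varepsilon_i$ are independent $N(0,1)$ variables, and $n\ge3$.

B. *Parameter.* For a known $b>0$ and a known integer $1\le K\le\min(p,n/L)$, the parameter belongs to $\Theta=\{\theta\in B_0(K):\|\theta\|_2\le b\}$. We write $\Theta_k=\Theta\cap B_0(k)$.

C. *Loss.* $\|\cdot\|$ is a seminorm on $\mathbb R^p$ such that $|x|\le|y|$ implies $\|x\|\le\|y\|$.

Inequalities, absolute values, products, squares, square roots and minima $\wedge$ of vectors are taken coordinatewise. We write $\mathbf 1_S$ for the indicator vector of $S$, $\mathbf 1$ for the vector of ones and $e_j$ for the unit vectors.

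Fix $\beta,\beta'>0$ with $\gamma:=1-2\beta-\beta'>0$. Unless stated otherwise, the constants in $\lesssim$ and $\simeq$ depend only on $\beta,\beta',b$. In particular they do not depend on the loss.

A confidence set is a set $C=C(Y,X)\subset\mathbb R^p$ with Borel graph, and $|C|$ is its diameter in $\|\cdot\|$. It is *honest* if $\inf_{\theta\in\Theta}\mathbb P_\theta(\theta\in C)\ge1-\beta$. It has *size $r$ on $\Theta_k$* if $\sup_{\theta\in\Theta_k}\mathbb P_\theta(|C|>r)\le\beta'$. The optimal diameter is

$$D(k)=\inf\{r:\text{some honest confidence set has size } r\text{ on }\Theta_k\}.$$

Throughout, $g$ is a standard Gaussian vector, and $G(W)=\mathbb E\sup_{w\in W}|\langle w,g\rangle|$ is the Gaussian width of $W$. A non-empty family $W\subset[0,\infty)^p$ is *admissible* if $G(W)\le\sqrt L$. With $T=B_0(K)\cap[-1,1]^p$, define

$$\phi(k)=\max_{|S|\le k}\|\mathbf 1_S\|,\qquad \psi(k)=\max\{\|x\|:x\in T,\ \|x\|_2^2\le k\},$$

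$$\omega=\inf_{W\text{ admissible}}\ \max\Big\{\|x\|:x\in T,\ \|x\|_2^2\le\sqrt n,\ \sup_{w\in W}\langle w,x^2\rangle\le1\Big\}. \tag{4}$$

By the Hahn–Banach theorem and the sign invariance of the loss, each $x\ge0$ has a *norming vector* $y\ge0$, meaning that

$$\langle y,x\rangle=\|x\|\quad\text{and}\quad\langle y,|z|\rangle\le\|z\|\ \text{ for all }z. \tag{5}$$

### 2.2 Adaptive estimation

Let $X_i$ be the $i$-th row of $X$. The vectors $V_i=Y_iX_i$ have mean $\theta$. With $m=\lfloor n/3\rfloor$, set

$$\tilde\theta=\frac1m\sum_{i\le m}V_i,\qquad \hat\theta_j=\operatorname{sign}(\tilde\theta_j)\,(|\tilde\theta_j|-\tau)_+ .$$

The following result is standard in nature and fixes the benchmark.

**Theorem 2.1.** *Assume A–C. There is $\tau\simeq\sqrt{L/n}$ such that, for all $k\le K$ and $\theta\in\Theta_k$,*

$$\mathbb P_\theta\big(\|\hat\theta-\theta\|\le2\tau\phi(k)\big)\ge1-\beta .$$

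*For every estimator $\bar\theta$ there is $\theta\in\Theta_k$ at which $\|\bar\theta-\theta\|\gtrsim\phi(k)/\sqrt n$ with probability at least $1/4$.*

Thus the minimax estimation rate lies between $\phi(k)/\sqrt n$ and the thresholding rate $\phi(k)\sqrt{L/n}$.

### 2.3 Honest adaptive confidence sets

Choose an admissible $W$ for which the maximum in (4) is at most $2\omega$. This is possible because $\omega>0$ unless the loss vanishes on $T$. Passing to the closed convex hull of $W\cup\{0\}$, we may take $W$ compact and convex, with $0\in W$. Its family of truncations is

$$W^*=\{w\wedge\lambda\mathbf 1:w\in W,\ \lambda\ge0\}.$$

From the observations with indices $m<i,l\le3m$, form

$$U=\frac1{2m(2m-1)}\sum_{i\ne l}(V_i-\hat\theta)(V_l-\hat\theta)\in\mathbb R^p,\qquad E=\frac1{2m}\sum_i\big(Y_i-\langle X_i,\hat\theta\rangle\big)^2-1 .$$

For $w_j=j^{-2\alpha}$, the quantity $\langle w,U\rangle$ is the $U$-statistic of [1]. Let $C_n$ consist of all $\vartheta\in\Theta$ that satisfy

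$$\|\vartheta-\tilde\theta\|_\infty\le\tau,\qquad \|\vartheta-\hat\theta\|_2^2\le E+\frac\mu{\sqrt n},$$

$$\sum_jw_j(\vartheta_j-\hat\theta_j)^2\le\langle w,U\rangle+\mu\frac Ln\quad\text{for all }w\in W^*. \tag{6}$$

The construction does not involve $k$.

**Theorem 2.2.** *Assume A–C.*

*The upper bound: For a suitable $\mu=\mu(\beta,\beta',b)$, the set $C_n$ is honest. For every $0\le k\le K$, its size on $\Theta_k$ is at most a constant times*

$$\sqrt{\frac Ln}\,\big(\omega+\psi(k)\big).$$

*The lower bound: For every $0\le k\le K$,*

$$D(k)\gtrsim\frac1{\sqrt n}\Big(\omega+\frac{\psi(k)}{\sqrt L}\Big).$$

Some logarithmic gap is unavoidable in a description through $\omega+\psi(k)$. For $k\ge1$ this sum is of order one for both $|x_1|$ and $\|x\|_\infty$, whose optimal diameters are of order $n^{-1/2}$ and $\sqrt{L/n}$.

Now consider a sequence of problems satisfying A–C with $p\to\infty$. We say that the loss *admits near-adaptation* if, for some fixed $C$, one honest set has size $L^C\phi(k)/\sqrt n$ on $\Theta_k$ for all $1\le k\le K$.

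**Corollary 2.3** (The criterion). *A loss admits near-adaptation if and only if, for some fixed $C$,*

$$\text{(i)}\ \ \omega\le L^C\phi(1),\qquad\qquad\text{(ii)}\ \ \psi(k)\le L^C\phi(k)\ \text{ for all }1\le k\le K.$$

*If both hold with a constant in place of $L^C$, then $C_n$ attains the thresholding rate.*

*If $u\mapsto\|\sqrt u\|^2$ is convex on $[0,\infty)^p$, then $\psi=\phi$. If $p\lesssim n$, condition (i) is equivalent to (3) holding for some $W\subset[0,\infty)^p$ with $G(W)\le L^{C'}\phi(1)^2$ and $C'$ fixed.*

**Corollary 2.4** (Phase transitions). *Suppose that $K\ge p^{\epsilon}$ for a fixed $\epsilon>0$, and fix $\alpha\ge0$.*

*(a) For fixed $1\le r<\infty$, the loss $\big(\sum_j j^{-r\alpha}|x_j|^r\big)^{1/r}$ admits near-adaptation if and only if*

$$\alpha\ge\max\Big(\frac1{2r},\ \frac1r-\frac14\Big).$$

*For $r\ge2$ the thresholding rate is then attained.*

*(b) Fix an integer $h\ge1$. Index the coordinates by $\{1,\dots,N\}^h$, as for interactions of order $h$ among $N$ factors, and let*

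$$\|x\|^2=\max_\Pi\sum_{i_1,\dots,i_h}\big(\max_l i_l\big)^{-2\alpha h}\,x^2_{\Pi(i_1),\dots,\Pi(i_h)},$$

*where $\Pi$ ranges over the permutations of the factors. This loss admits near-adaptation if and only if $\alpha\ge\frac14+\frac1{4h}$.*

*(c) Let $p\simeq n$, $K\simeq n/L$ and $\|x\|=\|x\|_\infty+p^{-3/4}\|x\|_1$. For $k=\lfloor p^t\rfloor$ with $0\le t<1$, up to logarithmic factors, $D(k)$ is $p^{(t/2-1/4)_+}/\sqrt n$ and the estimation rate is $p^{(t-3/4)_+}/\sqrt n$.*

Part (a) with $r=2$ gives the threshold of [1]. For wavelet coefficients in dimension $d$, the norm of $B^{-1}_{rr}$ corresponds to $\alpha=1/d+1/r-1/2$. For $1\le r\le2$ our threshold then reads $d\le4$, the condition found in [4] for Wasserstein distances.

In (b) the $j$-th largest weight is still of order $j^{-2\alpha}$, but the ranking of the factors is chosen against the error. This differs from the ordered distance of [1], whose ranking follows the true parameter. In (c), near-adaptation is possible for $k\le\sqrt p$ and fails for $1/2<t<1$. Success on the sparsest sub-models therefore does not imply success on the others.

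The same theory covers smoothness classes. For $0\le q\le2$ and $c\in(0,\infty)^p$, let

$$B_q^c(k)=\Big\{\theta:\sum_jc_j|\sqrt n\,\theta_j|^q\le k\Big\},\qquad 0^0:=0 .$$

These sets include $B_0(k)$, Sobolev ellipsoids and Besov bodies $B^s_{qq}$ with $q\le2$.

**Theorem 2.5.** *Assume A, C and $p\le Rn$ for some $R\ge1$. In place of B, let $q,q'\in[0,2]$, $c,c'\in(0,\infty)^p$, $K>0$, $k\ge0$, and*

$$\Theta=B_{q'}^{c'}(K)\cap\{\|\theta\|_2\le b\},\qquad\Theta_k=\Theta\cap B_q^c(k).$$

*Put $T=\sqrt n\,B_{q'}^{c'}(K)\cap[-1,1]^p$, define $\omega$ by (4), and let $\psi(k)=\max\{\|x\|:x\in T,\ \langle c,x^2\rangle\le k\}$. Then, with constants depending also on $R$ and $q'$,*

$$\frac1{\sqrt n}\Big(\omega+\frac{\psi(k)}L\Big)\lesssim D(k)\lesssim\sqrt{\frac Ln}\,\big(\omega+\psi(k)\big).$$

*One confidence set attains the upper bound for all $k$ and $q$.*

## 3 Proofs for main results

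### 3.1 Proof of Theorem 2.1

*Proof.* Let $\beta_0=\min(\beta,\beta')$. Apply Lemma 4.1 to $\{e_1,\dots,e_p\}$, whose width is at most $\sqrt{2L}$. By Markov's inequality there is a constant $C\ge1$ such that, with $\tau=C\sqrt{L/n}$, the event

$$\Omega_1=\{\|\tilde\theta-\theta\|_\infty\le\tau\}$$

has probability at least $1-\beta_0/2$ for every $\theta\in\Theta$.

The number $\hat\theta_j$ is the point of $[\tilde\theta_j-\tau,\tilde\theta_j+\tau]$ closest to zero. Hence, for every $\vartheta$,

$$\|\vartheta-\tilde\theta\|_\infty\le\tau\quad\Longrightarrow\quad|\vartheta-\hat\theta|\le|\vartheta|\wedge2\tau\mathbf 1. \tag{7}$$

Taking $\vartheta=\theta$ gives the first claim.

For the second, let $x=\mathbf 1_S$ attain $\phi(k)$, which we may assume positive, and let $y$ be its norming vector. Take $\theta=\kappa\sigma x/\sqrt n\in\Theta_k$, where $\kappa=\min(b,1/8)$ and $\sigma$ is a vector of independent uniform signs. Let $\bar\sigma_j\in\{-1,1\}$ be the sign of $\bar\theta_j$. By (5),

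$$\|\bar\theta-\theta\|\ge\frac{\kappa\|x\|}{\sqrt n}Z,\qquad Z=\frac1{\|x\|}\sum_jy_jx_j\mathbf 1\{\bar\sigma_j\ne\sigma_j\}\in[0,1].$$

Two parameters that differ in one sign give laws with Kullback–Leibler divergence at most $2\kappa^2$, and hence total variation distance at most $\kappa$. As in Assouad's lemma, $\mathbb EZ\ge(1-\kappa)/2\ge7/16$. It follows that $\mathbb P(Z\ge1/4)\ge1/4$. □

### 3.2 Proof of Theorem 2.2 - The upper bound: an intersection of ellipsoids

The next lemma explains the role of the truncations.

**Lemma 3.1.** *Let $W\subset[0,\infty)^p$ be compact and convex, and let $c\in(0,\infty)^p$ and $k\ge0$. Suppose that $u\ge0$ satisfies*

$$\langle w\wedge\lambda c,u\rangle\le1+\lambda k\qquad\text{for all }w\in W,\ \lambda\ge0 .$$

*Then $u=v+a$ with $v,a\ge0$, $\langle c,v\rangle=\min(k,\langle c,u\rangle)$ and $\sup_{w\in W}\langle w,a\rangle\le1$.*

*Proof.* Let $\mathcal V=\{v:0\le v\le u,\ \langle c,v\rangle\le k\}$. For fixed $w\in W$, linear programming duality gives

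$$\begin{aligned}\min_{v\in\mathcal V}\langle w,u-v\rangle&=\sup_{\lambda\ge0}\ \min_{0\le v\le u}\big\{\langle w,u-v\rangle+\lambda\langle c,v\rangle-\lambda k\big\}\\&=\sup_{\lambda\ge0}\big\{\langle w\wedge\lambda c,u\rangle-\lambda k\big\}\le1 .\end{aligned}$$

By the minimax theorem, one $v\in\mathcal V$ satisfies $\langle w,u-v\rangle\le1$ for all $w\in W$. Increasing $v$ preserves this property, so we increase it towards $u$ until $\langle c,v\rangle=\min(k,\langle c,u\rangle)$. □

*Proof of the upper bound.* Condition on the first $m$ observations and suppose that $\Omega_1$ holds. By (7), $\delta=\theta-\hat\theta$ satisfies $\|\delta\|_\infty\le2\tau$ and $\|\delta\|_2\le b$.

We use Hoeffding's representation of a $U$-statistic as an average. Split the next $2m$ observations into two halves, and let $\theta+\xi$ and $\theta+\xi'$ be the means of the $V_i$ over these halves. Then $U$ is the average of $(\delta+\xi)(\delta+\xi')$ over all such splits, and

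$$(\delta+\xi)(\delta+\xi')-\delta^2=\xi(\delta+\xi')+\delta\xi'.$$

The vectors $\xi$ and $\xi'$ are independent. Apply Lemma 4.1 and Lemma A.1(b) to each term, conditioning on $\xi'$ in the first. This gives

$$\mathbb E\sup_{w\in W^*}|\langle w,U-\delta^2\rangle|\lesssim\frac{G(W^*)}{\sqrt n}\big(\|\delta\|_\infty+\mathbb E\|\xi'\|_\infty\big)\lesssim\frac Ln,$$

because $G(W^*)\lesssim G(W)\le\sqrt L$ by Lemma 4.2.

The residuals in $E$ are independent $N(0,1+\|\delta\|_2^2)$ variables, so $\mathbb E\big|E-\|\delta\|_2^2\big|\lesssim n^{-1/2}$. By Markov's inequality, for a large constant $\mu$ the following holds with probability at least $1-\beta_0$: the event $\Omega_1$ occurs, and

$$\sup_{w\in W^*}|\langle w,U-\delta^2\rangle|\le\mu\frac Ln,\qquad\big|E-\|\delta\|_2^2\big|\le\frac\mu{\sqrt n}. \tag{8}$$

On this event $\theta\in C_n$, which proves honesty.

Remain on this event, and let $\theta\in\Theta_k$ and $\vartheta\in C_n$. Put

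$$M=\max(4\tau^2,2\mu L/n)\simeq L/n,\qquad u=(\vartheta-\hat\theta)^2/M,\qquad u^0=\delta^2/M .$$

By (7), $\sqrt u\in T$ and $\sum_ju_j^0\le k$. The definition of $C_n$ and (8) give, for all $w\in W$ and $\lambda\ge0$,

$$\langle w\wedge\lambda\mathbf 1,u\rangle\le\langle w\wedge\lambda\mathbf 1,u^0\rangle+1\le\lambda k+1,\qquad\sum_ju_j\le k+\sqrt n .$$

Lemma 3.1 with $c=\mathbf 1$ yields $u=v+a$, where $\sum_jv_j\le k$, $\sum_ja_j\le\sqrt n$ and $\sup_W\langle w,a\rangle\le1$. Both $\sqrt v$ and $\sqrt a$ lie in $T$. Hence $\|\sqrt v\|\le\psi(k)$ and $\|\sqrt a\|\le2\omega$. Since $\sqrt u\le\sqrt v+\sqrt a$,

$$\|\vartheta-\hat\theta\|=\sqrt M\,\|\sqrt u\|\le\sqrt M\big(\psi(k)+2\omega\big).$$

The diameter of $C_n$ is at most twice this bound. □

### 3.3 Proof of Theorem 2.2 - The lower bound

We begin with the usual reduction to testing. For a prior $\pi$, write $\mathbb P_\pi=\int\mathbb P_\theta\,d\pi(\theta)$.

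**Lemma 3.2.** *Let $H_0\subset\Theta_k$ and $H_1\subset\Theta$ be Borel sets at distance at least $r$. If two priors satisfy*

$$\pi_0(H_0^c)+\pi_1(H_1^c)+\mathrm{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})<\gamma,$$

*then $D(k)\ge r$.*

*Proof.* Couple the two joint laws of parameter and data so that the data differ with probability $\mathrm{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})$. Let $C$ be honest. With probability greater than $1-2\beta-\gamma=\beta'$, the data agree and the two parameters lie in $H_0\cap C$ and $H_1\cap C$. Thus $\mathbb P_\theta(|C|\ge r)>\beta'$ for some $\theta\in H_0$. □

**The term $\omega$.** We use the second moment method, as in [6], in the following form. Here and below, $a'$ is an independent copy of $a$.

**Lemma 3.3.** *Let $a\ge0$ be a random vector with $\sqrt a\in T$, $\sum_ja_j\le\sqrt n$ and $\|\sqrt a\|\ge r$ almost surely. If*

$$\mathbb E\exp\big(\langle a,a'\rangle/72\big)\le2, \tag{9}$$

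*then $D(k)\gtrsim r/\sqrt n$ for every $k$.*

*Proof.* Let $\pi$ be the law of $\theta=\kappa\sigma\sqrt{a/n}$, with independent uniform signs $\sigma_j$ and $\kappa\le\min(b,1/3)$. Then $\theta\in\Theta$ and $\|\theta\|\ge\kappa r/\sqrt n$.

For independent $\theta,\theta'\sim\pi$, put $\rho=\langle\theta,\theta'\rangle$ and $\bar\rho=\|\theta\|_2\|\theta'\|_2$, so that $|\rho|\le\bar\rho\le\kappa^2/\sqrt n$. The quadratic form $z\mapsto\langle z,\theta\rangle\langle z,\theta'\rangle$ has eigenvalues $(\rho\pm\bar\rho)/2$, apart from zeros. Therefore

$$1+\chi^2(\mathbb P_\pi,\mathbb P_0)=\mathbb Ee^{\langle X\theta,X\theta'\rangle}=\mathbb E\big[(1-\rho-\bar\rho)(1-\rho+\bar\rho)\big]^{-n/2}\le e^{2\kappa^4}\,\mathbb Ee^{n\rho}.$$

The last step uses $-\log(1-z)\le z+z^2$ for $|z|\le1/2$. Averaging over the signs, and then applying Jensen's inequality and (9), we get

$$\mathbb Ee^{n\rho}=\mathbb E\prod_j\cosh\Big(\kappa^2\sqrt{a_ja_j'}\Big)\le\mathbb Ee^{\kappa^4\langle a,a'\rangle/2}\le2^{36\kappa^4}.$$

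For a small constant $\kappa$ this gives $\mathrm{TV}(\mathbb P_\pi,\mathbb P_0)<\gamma$. Apply Lemma 3.2 with $H_0=\{0\}$. □

The next two lemmas produce a law satisfying (9) from the definition of $\omega$ alone. The first is a Gaussian counterpart of the duality between fractional covers and spread measures in [13].

**Lemma 3.4.** *Let $\mathcal U\subset[0,1]^p$ be compact. Suppose that for every admissible $W$ some $a\in\mathcal U$ has $\sup_{w\in W}\langle w,a\rangle\le1$. Then there is a random vector $a\in\mathcal U$ such that, with $s^2=9/L$,*

$$\mathbb Ee^{\langle w,a\rangle}\le4e^{s^2\|w\|_2^2/2}\qquad\text{for all }w\ge0 . \tag{10}$$

*Proof.* Put $f_w(z)=\exp(\langle w,z\rangle-s^2\|w\|_2^2/2)$, and suppose that no such random vector exists. The probability measures on $\mathcal U$ form a weakly compact set. So there are finitely many $w_1,\dots,w_N\ge0$ such that $\max_i\int f_{w_i}d\pi>4$ for every such measure $\pi$.

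The vectors $(\int f_{w_i}d\pi)_{i\le N}$ form a compact convex set disjoint from $(-\infty,4]^N$. Separating these two sets gives a convex combination $F$ of the $f_{w_i}$ with $F>4$ on $\mathcal U$.

The set $Q=\{z:F(z)\le4\}$ is closed and convex. It contains $(-\infty,0]^p$ and a neighbourhood of zero. Its polar

$$W=\{w:\langle w,z\rangle\le1\text{ for all }z\in Q\}$$

is therefore a compact subset of $[0,\infty)^p$. Since $\mathbb EF(sg)=1$, Markov's inequality shows that both $sg$ and $-sg$ lie in $Q$ with probability at least $1/2$. Lemma A.1(c) gives $G(W)\le3/s=\sqrt L$, so $W$ is admissible.

Every $a\in\mathcal U$ lies outside $Q$. By the bipolar theorem, $\sup_W\langle w,a\rangle>1$ for every $a\in\mathcal U$, which contradicts the hypothesis. □

**Lemma 3.5.** *Every random vector $a\in[0,1]^p$ that satisfies (10) also satisfies (9).*

*Proof.* For $J=(j_1,\dots,j_d)\in\{1,\dots,p\}^d$, write $a^J=a_{j_1}\cdots a_{j_d}$ and $m_J=\mathbb Ea^J$. When $m_J>0$, let $\mu_J=\mathbb E[a^Ja]/m_J$. Summing over these $J$,

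$$M_d:=\mathbb E\langle a,a'\rangle^d=\sum_Jm_J^2,\qquad M_{d+1}=\sum_Jm_J^2\|\mu_J\|_2^2 .$$

Because $0\le a^J\le1$, the ratio $a^J/m_J$ is a probability density bounded by $1/m_J$. Jensen's inequality and (10) give

$$e^{\langle w,\mu_J\rangle}\le\frac4{m_J}e^{s^2\|w\|_2^2/2}\qquad(w\ge0).$$

The choice $w=\mu_J/s^2$ yields $\|\mu_J\|_2^2\le s^2\log(16/m_J^2)$. By concavity of the logarithm, with weights $m_J^2/M_d$,

$$M_{d+1}\le s^2M_d\log\frac{16p^d}{M_d}\le s^2\big[(3+d\log p)M_d+1\big]\le36(d+1)\max(M_d,1).$$

Here we used $z\log(1/z)\le1$; the final bound is trivial if $M_d=0$. Since $M_0=1$, induction gives $M_d\le36^dd!$. Summing the exponential series proves (9). □

Now take $r<\omega$. By (4), the compact set

$$\mathcal U=\{x^2:x\in T,\ \|x\|_2^2\le\sqrt n,\ \|x\|\ge r\}$$

satisfies the hypothesis of Lemma 3.4. Lemmas 3.5 and 3.3 then give $D(k)\gtrsim r/\sqrt n$. Letting $r\uparrow\omega$ proves $D(k)\gtrsim\omega/\sqrt n$.

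**The term $\psi(k)$.** We use moment matching [14, 8], with a different pair of priors in each coordinate. Assume $\psi(k)>0$. Let $x\ge0$ attain $\psi(k)$, let $y$ be its norming vector, and let $J$ be its support. Put

$$\eta=\gamma/14,\qquad d=\lceil L\rceil,\qquad t_j=\eta x_j^2,\qquad A=\kappa\sqrt L,$$

where $\kappa\le\min(b,1)$ is a small constant chosen below. By Lemma 4.3, for each $j\in J$ there are probability measures $Q_j^0,Q_j^1$ on $[0,1]$ such that

$$(1-t_j)\delta_0+t_jQ_j^0\qquad\text{and}\qquad(1-t_j)\delta_{t_j/d^2}+t_jQ_j^1 \tag{11}$$

have the same first $d$ moments.

Draw independent variables $Z_j$, $j\in J$, from the first law in (11) under $\pi_0$ and from the second under $\pi_1$. Set $\theta_j=\sigma_jA\sqrt{Z_j/n}$, with independent uniform signs, and $\theta_j=0$ outside $J$. Both priors are supported in $\Theta$, since $|J|\le K$ and $\|\theta\|_2^2\le\kappa^2LK/n\le b^2$.

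*Separation.* Let $S$ be the set of indices drawn from the $Q$-components of (11). Outside $S$ we have $\theta_j=0$ under $\pi_0$, and $|\theta_j|=\Delta x_j$ under $\pi_1$, where $\Delta=A\sqrt\eta/(d\sqrt n)$. Under either prior,

$$\mathbb E|S|\le\eta k,\qquad\mathbb E\sum_{j\in S}y_jx_j\le\eta\psi(k).$$

Define

$$H_0=\Big\{\theta\in\Theta_k:\sum_{j:\,\theta_j\ne0}y_jx_j\le\frac{\psi(k)}4\Big\},\qquad H_1=\Big\{\theta\in\Theta:\sum_{j:\,|\theta_j|\ne\Delta x_j}y_jx_j\le\frac{\psi(k)}4\Big\}.$$

Markov's inequality gives $\pi_0(H_0^c)\le5\eta$ and $\pi_1(H_1^c)\le4\eta$. For $\theta^0\in H_0$ and $\theta^1\in H_1$, (5) gives

$$\|\theta^1-\theta^0\|\ge\langle y,|\theta^1-\theta^0|\rangle\ge\Delta\psi(k)/2 .$$

*Indistinguishability.* Let $X_J$ consist of the columns of $X$ indexed by $J$. We have $\mathbb E\|X_J\|_{\rm op}\le\sqrt n+\sqrt{|J|}\le2\sqrt n$ [16, Theorem 7.3.1]. With $\nu=\eta/(2\sqrt n)$, the event $\nu\|X_J\|_{\rm op}\le1$ therefore has probability at least $1-\eta$. On this event, conditionally on $X$, we can generate $Y$ as

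$$X_J(\theta_J+\nu g)+\zeta,\qquad\zeta\sim N(0,I-\nu^2X_JX_J^T)\text{ independent of }(\theta,g).$$

By data processing and independence of the coordinates,

$$\mathrm{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le\eta+\frac12\sum_{j\in J}\|f_j^0-f_j^1\|_{L^1},$$

where $f_j^i$ is the density of $\theta_j/\nu+g_j$ under $\pi_i$.

The two laws of $\theta_j/\nu$ are supported in $[-2A/\eta,2A/\eta]$, and their moments $m_l^0,m_l^1$ agree for $l\le2d+1$. The standard normal density $\varphi$ satisfies $\int\varphi(z-u)\varphi(z-v)/\varphi(z)\,dz=e^{uv}$. Together with Cauchy–Schwarz and $l!\ge(l/e)^l$, this gives

$$\|f_j^0-f_j^1\|_{L^1}^2\le\int\frac{(f_j^0-f_j^1)^2}\varphi=\sum_l\frac{(m_l^0-m_l^1)^2}{l!}\le4\sum_{l\ge2d+2}\Big(\frac{2e\kappa^2}{\eta^2}\Big)^l .$$

Choose $\kappa$ so that $2e\kappa^2/\eta^2\le\eta/e$. Then $\frac12\|f_j^0-f_j^1\|_{L^1}\le(\eta/e)^d\le\eta/p$, and so $\mathrm{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le2\eta$.

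Since $11\eta<\gamma$, Lemma 3.2 yields $D(k)\ge\Delta\psi(k)/2\gtrsim\psi(k)/\sqrt{nL}$. This completes the proof of Theorem 2.2. □

### 3.4 Proofs of Corollaries 2.3 and 2.4

*Proof of Corollary 2.3.* The criterion and the statement on the thresholding rate follow from Theorem 2.2, because $\phi$ is non-decreasing.

For integer $k$, the vertices of $\{u\in[0,1]^p:\sum_ju_j\le k\}$ are the vectors $\mathbf 1_S$ with $|S|\le k$. A convex function attains its maximum at a vertex, which gives $\psi(k)=\phi(k)$.

If $W$ satisfies (3), rescaling it to have width $\sqrt L$ shows, for any $p$, that

$$\omega^2\le G(W)/\sqrt L . \tag{12}$$

Conversely, take the family $W$ of Section 2.3 and let $W'=W\cup\{e_1,\dots,e_p,n^{-1/2}\mathbf 1\}$. If $p\lesssim n$, then $G(W')\lesssim\sqrt L$. Any $x\in B_0(K)$ with $\sup_{W'}\langle w,x^2\rangle\le1$ is feasible in (4), so $\|x\|\le2\omega$. By homogeneity, $4\omega^2W'$ satisfies (3). □

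*Proof of Corollary 2.4.* Constants may now depend on the fixed exponents. In (a) and (b) we have $\phi(1)=1$.

For an integer $s$, let $I_s\subset\{1,\dots,s^2\}$ contain one index from each of $s$ consecutive blocks of length $s$, chosen uniformly and independently. For an independent copy $I_s'$, the overlap $|I_s\cap I_s'|$ is Binomial$(s,1/s)$. Hence

$$\mathbb E\exp\big(|I_s\cap I_s'|/72\big)\le\exp(e^{1/72}-1)\le2 . \tag{13}$$

(a) Apply Lemma 3.3 to $a=\mathbf 1_{I_s}$ with $s=\lfloor\sqrt K\rfloor$, and to $a=K^{-1/2}\mathbf 1_{\{1,\dots,K\}}$. This gives

$$\sqrt n\,D(1)\gtrsim K^{1/(2r)-\alpha}+K^{1/r-1/4-\alpha},$$

which grows like a power of $p$ when $\alpha$ is below the threshold.

Now let $\alpha$ be at least the threshold. The single weight $w_j=j^{-1/2}$ is admissible. If $r\ge2$, then $\|x\|^r\le\langle w,x^2\rangle$ on $T$, so $\omega\le1$. Also $\psi=\phi$ by convexity.

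If $r<2$, put $\ell=2r/(2-r)$, so that $(\alpha-1/4)\ell\ge1$. Hölder's inequality gives

$$\|x\|\le\langle w,x^2\rangle^{1/2}\Big(\sum_{j\le p}j^{-(\alpha-1/4)\ell}\Big)^{1/\ell},$$

and thus $\omega\le L^{1/\ell}$. Applying Hölder's inequality to the coordinates $j>k$ gives

$$\psi(k)\le\phi(k)+\sqrt k\Big(\sum_{j>k}j^{-\alpha\ell}\Big)^{1/\ell}\lesssim\phi(k)+k^{1/r-\alpha}\le2\phi(k).$$

(b) Let $s=\lfloor K^{1/(2h)}\rfloor$, so that $s^2\le N$ and $s^h\le\min(K,\sqrt n)$. Take $a=s^{-(h-1)/2}\mathbf 1_{I_s^h}$, where $I_s^h$ is the Cartesian power. Then

$$\langle a,a'\rangle=s^{1-h}|I_s\cap I_s'|^h\le|I_s\cap I_s'|,\qquad\|\sqrt a\|^2\ge s^{(h+1)/2-2\alpha h}.$$

By (13) and Lemma 3.3, near-adaptation fails if $2\alpha h<(h+1)/2$.

Suppose instead that $2\alpha h\ge(h+1)/2$, and let $W$ be the family of permuted weights that defines the loss. Put $v_s=s^{-2\alpha h}$ for $s\le N$ and $v_{N+1}=0$. Each member of $W$ has the form $\sum_s(v_s-v_{s+1})\mathbf 1_{J_s^h}$ with $|J_s|=s$. There are at most $N^s$ choices of $J_s$. Lemma A.1(a) and summation by parts give

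$$G(W)\lesssim\sqrt L\sum_{s\le N}(v_s-v_{s+1})s^{(h+1)/2}\lesssim\sqrt L\sum_{s\le N}v_ss^{(h-1)/2}\le L^{3/2}.$$

By (12), $\omega^2\lesssim L$, and $\psi=\phi$ by convexity.

(c) The constraints $x\in T$ and $\|x\|_2^2\le\sqrt n$ already give $\omega\lesssim1$. Moreover $\phi(k)=1+p^{-3/4}k$ and $\psi(k)\simeq1+p^{-3/4}\sqrt{Kk}$. The upper bound on $\psi$ is Cauchy–Schwarz, and the lower bound follows from the vectors $e_1$ and $\sqrt{k/K}\,\mathbf 1_{\{1,\dots,K\}}$. Apply Theorems 2.1 and 2.2. □

### 3.5 Proof of Theorem 2.5

*Proof.* The new set $T$ is again compact and closed under decreasing the absolute values of coordinates. We give the changes to the preceding proofs.

For the upper bound, replace $W$ by the convex hull of $W\cup\{n^{-1/2}\mathbf 1\}$, whose width is at most $\sqrt L+\sqrt R$. In (6) use $W^*=\{w\wedge\lambda c:w\in W,\ \lambda\ge0\}$. The proof of (8) is unchanged. Since $M\ge1/n$, (7) gives $\sqrt u\in T$ and

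$$\langle c,u^0\rangle\le\sum_jc_j\min(n\theta_j^2,1)\le\sum_jc_j|\sqrt n\,\theta_j|^q\le k .$$

Lemma 3.1 yields $u=v+a$ with $\langle c,v\rangle\le k$ and $\sup_W\langle w,a\rangle\le1$. The added weight ensures $\sum_ja_j\le\sqrt n$, and the diameter bound follows as before.

The lower bound involving $\omega$ needs no change. For $\psi(k)$, use the priors of Section 3.3 with $A=\kappa$ and $\nu=\eta/(2\sqrt{Rn})$. For small $\kappa$, depending also on $R$, we have $\|\theta\|_2^2\le\kappa^2R\le b^2$, and the total variation distance is again at most $2\eta$.

Under $\pi_0$ we have $\sum_jc_j|\sqrt n\,\theta_j|^q\le\sum_{j\in S}c_j$, and the right side has mean at most $\eta k$. Thus $\theta\in B_q^c(k)$ with probability at least $1-\eta$.

It remains to check membership in $B_{q'}^{c'}(K)$. If $q'=0$ this is automatic, since $\theta$ is supported in $J$. If $q'>0$, then under either prior

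$$\mathbb E\sum_jc_j'|\sqrt n\,\theta_j|^{q'}\le\kappa^{q'}\sum_jc_j'\big(x_j^{q'}+\eta x_j^2\big)\le2\kappa^{q'}K .$$

For small $\kappa$, membership therefore fails with probability at most $\eta$ under each prior. The total error in Lemma 3.2 is at most $13\eta<\gamma$. Hence $D(k)\ge\Delta\psi(k)/2\gtrsim\psi(k)/(L\sqrt n)$. □

## 4 Technical proofs

**Lemma 4.1** (Width of the noise). *Let $\|\theta\|_2\le b$, and let $\bar V$ be the mean of $m$ of the vectors $V_i$. For every bounded $W\subset\mathbb R^p$,*

$$\mathbb E\sup_{w\in W}|\langle w,\bar V-\theta\rangle|\le(1+3b)\frac{G(W)}{\sqrt m}.$$

*Proof.* We condition on the responses, as in [9]. Let $s^2=1+\|\theta\|_2^2$ and $\Sigma=I-\theta\theta^T/s^2$. Then $X_i=\theta Y_i/s^2+N_i$, where $N_i\sim N(0,\Sigma)$ is independent of $Y_i$. Writing $H=m^{-1}\sum_iY_i^2$ for the average over the $m$ observations, we obtain

$$\bar V-\theta=\Big(\frac H{s^2}-1\Big)\theta+\sqrt{\frac Hm}\,N,$$

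with $N\sim N(0,\Sigma)$ independent of $H$.

Since $mH/s^2$ is $\chi_m^2$, the first term contributes at most $b\sqrt{2/m}\,\sup_W\|w\|_2\le2b\,G(W)/\sqrt m$. Since $\Sigma\preceq I$, adding an independent centred Gaussian vector to $N$ and applying Jensen's inequality gives $\mathbb E\sup_W|\langle w,N\rangle|\le G(W)$. The second term thus contributes at most $s\,G(W)/\sqrt m$, and $s\le1+b$. □

**Lemma 4.2** (Width of the truncations). *Let $W\subset[0,\infty)^p$ be bounded, with $0\in W$, and let $c\in(0,\infty)^p$. Then $W^*=\{w\wedge\lambda c:w\in W,\ \lambda\ge0\}$ satisfies $G(W^*)\le C\,G(W)$ for a universal constant $C$.*

*Proof.* Let $r=\sup_W\|w\|_2\le2G(W)$. For fixed $w$, the curve $\Gamma_w=\{w\wedge\lambda c:\lambda\ge0\}$ increases continuously from $0$ to $w$. If $0\le z\le z'$, then $\|z'-z\|_2^2\le\|z'\|_2^2-\|z\|_2^2$. Hence, for any integer $N\ge1$, the points of $\Gamma_w$ with squared norms $l\|w\|_2^2/N$, $0\le l<N$, form an $(r/\sqrt N)$-net of $\Gamma_w$.

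By Theorem A.2 there are sets $W_i\subset W$ with $|W_i|\le2^{2^i}$ and

$$\sup_{w\in W}\sum_{i\ge0}2^{i/2}\operatorname{dist}(w,W_i)\lesssim G(W).$$

Let $W_0^*=\{0\}$. Let $W_{i+1}^*$ be the union, over $w\in W_i$, of the nets above with $N=2^{2^i}$. Then $|W_{i+1}^*|\le2^{2^{i+1}}$. Truncation at a fixed level is a Euclidean contraction, so

$$\operatorname{dist}(w\wedge\lambda c,W_{i+1}^*)\le\operatorname{dist}(w,W_i)+r\,2^{-2^{i-1}}.$$

Multiply by $2^{(i+1)/2}$, sum over $i\ge0$, and add the term $\operatorname{dist}(w\wedge\lambda c,W_0^*)\le r$. The result is at most a constant times $G(W)$, uniformly in $w$ and $\lambda$. Theorem A.2, applied to $W^*$, finishes the proof. □

**Lemma 4.3** (Moment matching). *For $0<t\le1$ and an integer $d\ge1$, there are probability measures $Q^0,Q^1$ on $[0,1]$ such that $(1-t)\delta_0+tQ^0$ and $(1-t)\delta_{t/d^2}+tQ^1$ have the same first $d$ moments.*

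*Proof.* For polynomials $P$ of degree at most $d$, Markov's polynomial inequality on $[0,1]$ states that $\|P'\|_\infty\le2d^2\|P\|_\infty$. The functional $P\mapsto P(t/d^2)-P(0)$ therefore has norm at most $2t$.

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\lambda_+-\lambda_-$ on $[0,1]$ of total variation at most $2t$. Taking $P=1$ shows that $\lambda_+$ and $\lambda_-$ have a common mass $z\le t$. Put $z'=t-(1-t)z\ge0$, and define

$$tQ^0=(1-t)\lambda_++z'\delta_0,\qquad tQ^1=(1-t)\lambda_-+z'\delta_0 .$$

The two mixtures then give the same integral to every such $P$. □

## A Facts about Gaussian widths

**Lemma A.1.** *Let $W,W'\subset\mathbb R^p$ be non-empty and bounded.*

*(a) $\sup_W\|w\|_2\le\sqrt{\pi/2}\,G(W)$ and $G(W\cup W')\le G(W)+G(W')$. If $W$ is finite, then $G(W)\le\sqrt{2\log(2|W|)}\,\max_W\|w\|_2$.*

*(b) $G(\{zw:w\in W\})\le\|z\|_\infty G(W)$ for every $z\in\mathbb R^p$.*

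*(c) If $\mathbb P(\sup_W|\langle w,g\rangle|\le1)\ge1/2$, then $G(W)\le3$.*

*Proof.* Part (a) follows from $\mathbb E|g_1|=\sqrt{2/\pi}$ and the Gaussian maximal inequality.

In (b), the left side is convex in $z$ and invariant under sign changes. On the cube $[-1,1]^p$ it is therefore bounded by its value $G(W)$ at the vertices.

In (c), every $w\in W$ has $\|w\|_2\le2$, because $\mathbb P(|g_1|\le1/2)<1/2$. By the Gaussian Poincaré inequality, $\sup_W|\langle w,g\rangle|$ has standard deviation at most $2$. It has a median at most $1$, and a mean differs from a median by at most one standard deviation. □

We also use Talagrand's majorizing measure theorem [15], in the form of [16, Theorem 8.6.1]. The assumption $0\in W$ makes $G(W)$ comparable to $\mathbb E\sup_W\langle w,g\rangle$.

**Theorem A.2.** *If $W\subset\mathbb R^p$ is bounded and $0\in W$, then, with universal constants,*

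$$G(W)\simeq\inf\ \sup_{w\in W}\sum_{i\ge0}2^{i/2}\operatorname{dist}(w,W_i).$$

*Here the distance is Euclidean, and the infimum is over sets $W_i\subset W$ with $|W_0|=1$ and $|W_i|\le2^{2^i}$.*
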